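\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathpazo}

\newcommand{\pr}{\pi_{\mathrm{ref}}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\std}{\mathrm{std}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{{\bf What Does GRPO Maximise When Rewards Are Not Binary?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{vy} described the stationary policies of Group Relative Policy Optimisation (GRPO) by a fixed-point equation. For binary rewards, GRPO is now known to follow the gradient of an objective. With three or more reward values, its update is in general not a gradient. We show that the stationary policies nevertheless solve an optimisation problem, for every deterministic reward, group size $G$ and regularisation constant $\beta$.

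Scale normalisation turns GRPO's penalty into a hard constraint. We identify a convex set of policies, independent of the reward, on whose boundary all these stationary policies lie, and which is their closed convex hull. Each stationary policy is a global maximiser, over this set, of the mean reward minus $1/\beta$ times the expected standard deviation of a group. Its gain in mean reward is within a universal constant factor of the best gain in the set.

We then determine when GRPO has an objective of the usual kind, which trades the mean reward against a penalty that does not depend on the reward. This holds for all reference policies in exactly two cases: groups of size two, and the limit of large group size. In the limit, the objective is $\log(\E_\pi r-\E_{\pr}r)-\beta^2\,\KL(\pr\,\|\,\pi)$, the logarithm of a Nash bargaining product. For every other $G$ and every $\beta$, we construct a cycle of rewards, each of which is served strictly better by training on the next. Such a cycle excludes every possible penalty.
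\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) starts from an objective, the mean reward minus a multiple of a divergence from a reference policy, and derives an algorithm from it. GRPO \citep{shao} was specified as an algorithm, and its objective has to be recovered. \citet{vy} posed this problem. They derived an equation for the stationary policies, and solved it for questions with two answers when the group size is two or tends to infinity. In this paper, we identify what the solutions of their equation maximise, for any number of outputs, arbitrary real reward values, and every group size.

{\bf GRPO and its stationary policies} Fix a context, which we omit from the notation. GRPO draws outputs $o_1,\ldots,o_G$ independently from a policy $\pi_{\theta_\old}$, receives rewards $r_1,\ldots,r_G$, and forms the advantages
$$
A_i=\frac{r_i-\mean(r_1,\ldots,r_G)}{\std(r_1,\ldots,r_G)}.
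$$
The variance in $\std$ has divisor $G$, and $0/0=0$. Without clipping, the policy is updated along the gradient of
$$
\E\left[\frac1G\sum_{i=1}^G\left(\frac{\pi_\theta(o_i)}{\pi_{\theta_\old}(o_i)}A_i-\beta\left(\frac{\pr(o_i)}{\pi_\theta(o_i)}-\log\frac{\pr(o_i)}{\pi_\theta(o_i)}-1\right)\right)\right],
$$
where $\pr$ is the reference policy and $\beta>0$. Let $\cP_G(o\mid\pi)=\E[A_1\mid o_1=o]$ for a group drawn from $\pi$. For a softmax policy with $\pi_\theta=\pi_{\theta_\old}=\pi$, the derivative with respect to the logit of $o$ is
$$
g_\pi(o)=\pi(o)\cP_G(o\mid\pi)-\beta(\pi(o)-\pr(o)).
$$
We call $\pi$ \emph{stationary} if $g_\pi=0$. This is the equation of \citet{vy}:
\begin{equation}
\left(1-\frac{\cP_G(o\mid\pi)}{\beta}\right)\pi(o)=\pr(o)\quad\hbox{for all }o.
\label{equ:stat}
\end{equation}
We write $G=\infty$ for the limit of large group size. In this limit, $\cP_\infty(o\mid\pi)=(r(o)-\E_\pi r)/\sigma$, where $r(o)$ is the mean reward of $o$ and $\sigma$ is the standard deviation of the reward under $\pi$.

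\subsection{Related work}

\paragraph{Stationary policies} Besides (\ref{equ:stat}), \citet{vy} showed that the penalty has the gradient of the reverse divergence $\KL(\pr\,\|\,\pi)$, and that for $G=\infty$ its effective weight is $\beta\sigma$. This weight depends on the solution, so it does not by itself define an objective. For two answers with deterministic rewards, they proved that the better answer has probability at least $1-\beta$ when $G=2$, and at least $1/(1+\beta^2)$ when $G=\infty$.

\paragraph{Binary rewards} \citet{mroueh} analysed the recursion for the success probability under a direct KL penalty. \citet{davis} showed that the reward part of the update is the gradient of an increasing function of the success probability $p$, which approaches $2\arcsin\sqrt p$ for large groups. \citet{liu} observed that exponential tilting by a standardised binary reward moves a policy by a KL divergence of $1/(2\beta^2)+O(\beta^{-3})$, with a leading term that is free of $p$. Equation~(\ref{equ:radius}) below is an exact statement of this kind, for all deterministic rewards and group sizes.

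\paragraph{More than two reward values} \citet{patel} showed that the expected update has non-zero curl already for three reward values and $G=2$, so it is not the gradient of a function. They proposed a modified algorithm that has a potential. We keep the algorithm and study its stationary policies, for which the curl does not decide the question: $G=2$ is one of our two positive cases.

\paragraph{Methods} We write the standard deviation as an integral of Gaussian kernels, a device that goes back to \citet{schoenberg}. Convexity of energies with multivariate kernels is studied in general by \citet{bilyk}. The link between non-integrable differential forms and cycles of revealed preference is due to Ville; see \citet{hurwicz}. The upper bound in Proposition~\ref{prop:shape} adapts the usual proof of Fefferman's martingale inequality \citep{garsia}.

\subsection{Summary of our findings}

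\begin{itemize}
\item The regularisation constant determines a radius. Every stationary policy of a non-constant deterministic reward is at distance exactly $1/\beta$ from the reference policy, in a divergence that depends only on $G$. The ball of this radius is convex, and it is the closed convex hull of the stationary policies (Theorem~\ref{thm:main}).

\item Each stationary policy maximises a risk-adjusted reward over this ball. It also maximises the expectation of an increasing concave function of the reward (Theorem~\ref{thm:main}).

\item The risk adjustment costs at most a universal constant factor in the gain of mean reward. For $\beta<1$, GRPO obtains at least a fraction $(1-\beta)/(1+\beta)$ of the gain of the best output, however unlikely that output is under the reference policy (Theorem~\ref{thm:factor}).

\item An exact trade-off between the mean reward and a reward-independent penalty exists for all reference policies if and only if $G\in\{2,\infty\}$. We give the objective in both cases (Theorem~\ref{thm:penalty}).
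\end{itemize}

\subsection{Additional assumptions}

The set of outputs is finite, with at least two elements, and $\pr$ has full support. Every solution of (\ref{equ:stat}) then has full support. Like \citet{vy}, we ignore clipping, apply the penalty to whole outputs, and allow all distributions as policies. Shared parameters are discussed in Section~\ref{sec:ext}. Those authors obtain (\ref{equ:stat}) as a first-order condition, whereas we take it as the definition of stationarity.

Unless we say that rewards may be random, a \emph{reward} is a non-constant real function $r$ of the output. For $3\le G<\infty$, we do not prove that the stationary policy is unique or that the iterates converge. Our statements apply to every stationary policy.

\section{The objective behind the stationary policies}

We first express the reward preference model through a single functional. This functional defines a constraint on policies, and the objective is stated in terms of both.

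\subsection{The reward preference model}

For a policy $\pi$ and a real function $f$ of the output, define the \emph{gain} and the \emph{group deviation} by
$$
\Delta(\pi,f)=\E_\pi f-\E_{\pr}f,\qquad S_G(\pi,f)=\E_{o_1,\ldots,o_G\sim\pi}\big[\std(f(o_1),\ldots,f(o_G))\big].
$$
Let $S_\infty(\pi,f)$ be the standard deviation of $f$ under $\pi$.

The advantages satisfy $\sum_iA_i=0$ and $\sum_iA_i^2\le G$, and hence $|A_i|\le\sqrt{G-1}$. The Cauchy--Schwarz inequality within each group gives
\begin{equation}
\sum_o\pi(o)\cP_G(o\mid\pi)f(o)=\E\left[\frac1G\sum_{i=1}^GA_if(o_i)\right]\le S_G(\pi,f).
\label{equ:cs}
\end{equation}
This holds also for random rewards. For a deterministic reward $r$, it is an equality at $f=r$. Both statements about the two outer expressions remain true for $G=\infty$, since $\cP_\infty$ has mean zero and variance at most one under $\pi$.

As a function of $f$, the group deviation is a seminorm. As a function of $\pi$, it is a polynomial of degree $G$, with the following property.

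\begin{lemma}
\label{lem:concave}
For every $2\le G\le\infty$ and every $f$, the function $\pi\mapsto S_G(\pi,f)$ is concave. For finite $G$, it is strictly concave on any segment whose endpoints give different distributions of $f$.
\end{lemma}

The proof, in Appendix~\ref{app:dev}, writes the standard deviation as an integral of gaps in the inequality of arithmetic and geometric means.

\subsection{The reference-policy constraint}

Define
$$
\cC_G=\{\pi:\ \beta\Delta(\pi,f)\le S_G(\pi,f)\hbox{ for all }f\}.
$$
This set depends on $\pr$, $G$ and $\beta$, but not on the reward. It is compact, and it is convex by Lemma~\ref{lem:concave}. Taking $f=-\one_{\{o\}}$ shows that its members have full support. Thus $\cC_G$ is the ball $\{d_G\le1/\beta\}$ of the divergence
$$
d_G(\pi)=\sup_{f\hbox{\scriptsize\ non-constant}}\frac{\Delta(\pi,f)}{S_G(\pi,f)}.
$$

\begin{proposition}
\label{prop:shape}
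We have $\cC_2\subseteq\cC_3\subseteq\cdots\subseteq\cC_\infty$. For $\pi$ with full support, let $w=\pr/\pi-1$ and $\chi^2=\E_\pi[w^2]$. Then $d_\infty(\pi)=\chi$ and, for finite $G$,
$$
\max\left\{\chi,\frac{\|w\|_\infty}{\sqrt{G-1}}\right\}\le d_G(\pi)\le\frac{G}{G-1}\sqrt{\chi^2+\frac{\|w\|_\infty^2}{G-1}}.
$$
\end{proposition}

The proof is in Appendix~\ref{app:dev}. The limit set is therefore the chi-square ball $\sum_o(\pr(o)-\pi(o))^2/\pi(o)\le1/\beta^2$. Up to a constant factor in the radius, a finite group adds one further restriction, a bound on the probability ratios.

\subsection{The alignment objective}

\begin{theorem}
\label{thm:main}
Let $2\le G\le\infty$ and $\beta>0$.
\begin{enumerate}
\item[(a)] Every stationary policy belongs to $\cC_G$, even if the rewards are random. Every deterministic reward $r$ has a stationary policy, and each such policy satisfies
\begin{equation}
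\beta\Delta(\pi,r)=S_G(\pi,r)\qquad\hbox{and}\qquad d_G(\pi)=1/\beta.
\label{equ:radius}
\end{equation}
\item[(b)] A policy is stationary for $r$ if and only if it solves
\begin{equation}
\hbox{maximise}\quad\E_\pi r-\frac1\beta S_G(\pi,r)\quad\hbox{over}\quad\pi\in\cC_G
\label{equ:objective}
\end{equation}
and $\pi/\pr$ takes equal values on outputs with equal rewards.
\item[(c)] If $\pi$ is stationary for $r$, there is a concave function $U$, strictly increasing on $(-\infty,\max r]$, such that
$$
\E_{\pi'}U(r)\le\E_\pi U(r)\quad\hbox{for all }\pi'\in\cC_G.
$$
The inequality is strict unless $r$ has the same distribution under $\pi'$ and $\pi$. The ratio $\pr(o)/\pi(o)$ is a supergradient of $U$ at $r(o)$.
\item[(d)] The set $\cC_G$ is the closed convex hull of the stationary policies of all deterministic rewards.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Parts (a) and (b) come from (\ref{equ:cs}), and parts (c) and (d) rest on Lemma~\ref{lem:concave}. By (d), the feasible set in (\ref{equ:objective}) is determined by the algorithm. By (c), no policy in this set gives a reward distribution that strictly dominates that of GRPO in the second-order stochastic sense.

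The theorem also gives the exact worst case under a wrong reward model. Let $u$ be the true quality of an output. The infimum of $\E_\pi u$ over the stationary policies of all reward models, deterministic or random, is the value of the convex programme $\min_{\pi\in\cC_G}\E_\pi u$.

The second term in (\ref{equ:objective}) has a large coefficient when $\beta$ is small. The next theorem shows that it can never cost more than a constant factor in the gain.

\begin{theorem}
\label{thm:factor}
Let $2\le G\le\infty$ and $\beta>0$, and let $\pi$ be stationary for a reward $r$. Then
\begin{equation}
\max_{\pi'\in\cC_G}\Delta(\pi',r)\le40\,\Delta(\pi,r).
\label{equ:factor}
\end{equation}
The constant can be replaced by $1$ for $G=2$ and by $2$ for $G=\infty$. Moreover, if $\beta<1$, then
\begin{equation}
\Delta(\pi,r)\ge\frac{1-\beta}{1+\beta}\left(\max r-\E_{\pr}r\right).
\label{equ:share}
\end{equation}
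\end{theorem}

The proof is in Appendix~\ref{app:factor}, where we have not optimised the constant $40$. By (\ref{equ:factor}) and Theorem~\ref{thm:main}(a), no reshaping or randomisation of the reward improves the gain of GRPO by more than a constant factor. Inequality (\ref{equ:share}) is a counterpart, for all rewards and group sizes, of the two-answer bounds of \citet{vy}. For $\beta=0.04$, it guarantees more than $92\%$ of the largest possible gain.

\subsection{Mean reward against a penalty}

The objective (\ref{equ:objective}) uses more of the reward distribution than its mean. We now ask whether this can be avoided.

Fix $G$, $\beta$ and $\pr$. We say that GRPO has a \emph{penalised-reward objective} if there is a function $\cD$ from policies to $(-\infty,\infty]$ such that, for every reward $r$, some stationary policy maximises
$$
F_r(\E_\pi r,\cD(\pi))
$$
over all policies, with a finite value. Here $F_r$ may be any function with values in $[-\infty,\infty)$ that is non-increasing in its second argument and satisfies $F_r(m',d)>F_r(m,d)$ whenever $m'>m$ and $F_r(m,d)$ is finite.

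We assume no convexity or continuity. The penalty $\cD$ may depend on $G$, $\beta$ and $\pr$, and the trade-off $F_r$ may depend on the reward as well. The definition thus covers RLHF, any penalty with a reward-dependent weight, and any constraint on $\cD$ with a reward-dependent radius.

\begin{theorem}
\label{thm:penalty}
For every $\beta>0$, GRPO has a penalised-reward objective for all reference policies if and only if $G\in\{2,\infty\}$. More precisely:
\begin{enumerate}
\item[(a)] For $G=2$, the stationary policy is unique and maximises $\E_\pi r$ over $\cC_2$.
\item[(b)] For $G=\infty$, the stationary policy is unique and is the maximiser of the strictly concave function
\begin{equation}
\cN(\pi)=\log\left(\E_\pi r-\E_{\pr}r\right)-\beta^2\,\KL(\pr\,\|\,\pi),
\label{equ:nash}
\end{equation}
where $\cN=-\infty$ if the gain is not positive. The natural-gradient flow $\dot\pi=g_\pi$, started at $\pr$, increases $\cN$ and converges to this policy.
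\item[(c)] For $3\le G<\infty$, there are a reference policy on six outputs and rewards $r^1,\ldots,r^K$ with the following property. If $\pi^k$ is any stationary policy for $r^k$, and $\pi^{K+1}=\pi^1$, then
\begin{equation}
\E_{\pi^{k+1}}r^k>\E_{\pi^k}r^k\quad\hbox{for }k=1,\ldots,K.
\label{equ:cycle}
\end{equation}
\end{enumerate}
\end{theorem}

The three parts are proved in Appendix~\ref{app:penalty}.

\paragraph{Groups of size two} In this case, $\cC_2$ is the polytope of policies such that, for every set $B$ of outputs,
\begin{equation}
\pi(B)\le\frac12\left(1-\beta+\sqrt{(1-\beta)^2+4\beta\pr(B)}\right).
\label{equ:polytope}
\end{equation}
The right-hand side is the formula of \citet{vy} for two answers with deterministic rewards. Their formula is therefore an upper bound on the probability of any event under any reward. The stationary policy attains it simultaneously on all the sets $\{r>x\}$.

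\paragraph{The limit of large group size} Maximising (\ref{equ:nash}) is the same as maximising
$$
\left(\E_\pi r-\E_{\pr}r\right)^{\frac1{1+\beta^2}}\Big(\prod_o\pi(o)^{\pr(o)}\Big)^{\frac{\beta^2}{1+\beta^2}}.
$$
This is a weighted Nash bargaining product \citep{nash,kalai}. One party values the gain in reward. The other values the geometric mean of the probability assigned to an output of the reference policy. The lower bound $1/(1+\beta^2)$ of \citet{vy} is the bargaining weight of the first party.

\paragraph{Intermediate group sizes} Suppose that a penalised-reward objective exists for the instance in (c), and let $\pi^k$ be a stationary policy that maximises it for $r^k$. By (\ref{equ:cycle}), the policy $\pi^{k+1}$ has a larger mean of $r^k$, so it must have a larger penalty. This gives
$$
\cD(\pi^1)<\cD(\pi^2)<\cdots<\cD(\pi^K)<\cD(\pi^1),
$$
a contradiction. Parts (a)--(c) therefore imply the first assertion of the theorem. The margins in our cycle are small. They exclude an exact objective of this form, while Theorem~\ref{thm:factor} provides an approximate one.

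\section{Extensions}
\label{sec:ext}

\paragraph{Shared parameters} Consider finitely many contexts $q\sim\mu$ and policies $\pi_\theta(o\mid q)\propto\pr(o\mid q)e^{f_\theta(q,o)}$, where $f_\theta=\theta\cdot\psi$ for a feature map $\psi$. Let $\bar\Delta$ and $\bar S_G$ be the averages of $\Delta$ and $S_G$ over contexts. The expected GRPO update is $\bar g(\theta)=\E_q\sum_og_{\pi_\theta}(o\mid q)\psi(q,o)$. By (\ref{equ:cs}), for every parameter vector $a$,
\begin{equation}
a\cdot\bar g(\theta)\le\bar S_G(\pi_\theta,f_a)-\beta\bar\Delta(\pi_\theta,f_a),
\label{equ:shared}
\end{equation}
with equality if $f_a$ is the reward. Let $\bar\cC_G$ be the set of all policies that satisfy $\beta\bar\Delta(\pi,f_a)\le\bar S_G(\pi,f_a)$ for every $a$. This set is convex by Lemma~\ref{lem:concave}, and it contains $\pi_\theta$ whenever $\bar g(\theta)=0$. If the reward is linear in the features, the equality case shows that every such $\pi_\theta$ is a global maximiser of $\E_q\E_\pi r-\bar S_G(\pi,r)/\beta$ over $\bar\cC_G$.

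\paragraph{Iterates that do not converge} In the same model, let $\theta_{t+1}=\theta_t+\eta\bar g_t(\theta_t)$, with any fixed step size $\eta>0$ and with rewards that may change arbitrarily between steps. Then every limit point of the average policy $\bar\pi_T=T^{-1}\sum_{t<T}\pi_{\theta_t}$ belongs to $\bar\cC_G$.

To see this, note that $f_\theta$ equals $\log(\pi_\theta/\pr)$ up to a constant in each context. Hence $\bar\Delta(\pi_\theta,f_\theta)\ge0$, and $\bar S_G(\pi_\theta,f_\theta)$ is bounded in $\theta$, because $p\log^2p$ is bounded on $(0,1]$. The updates are also bounded. Thus (\ref{equ:shared}) with $a=\theta_t$ gives $\|\theta_T\|^2=O(T)$. Averaging (\ref{equ:shared}) over $t$ for a fixed $a$, and using Lemma~\ref{lem:concave}, we obtain
$$
\bar S_G(\bar\pi_T,f_a)-\beta\bar\Delta(\bar\pi_T,f_a)\ge\frac{a\cdot(\theta_T-\theta_0)}{\eta T}=O(T^{-1/2}).
$$

\appendix

\section{The group deviation}
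\label{app:dev}

Throughout the appendices, $n=G-1$.

\subsection{Proof of Lemma~\ref{lem:concave}}

For $G=\infty$, the function is the square root of the variance, which is concave in $\pi$. Let $G$ be finite, $x\in\mathbb R^G$, $s=\std(x)$, and $k_{z,t}(y)=e^{-t(y-z)^2}$. Since $\sum_i(x_i-z)^2=Gs^2+G(\mean(x)-z)^2$,
$$
\int_{\mathbb R}\left(\frac1G\sum_ik_{z,t}(x_i)^G-\prod_ik_{z,t}(x_i)\right)dz=\frac{c_1}{\sqrt{Gt}}\left(1-e^{-Gts^2}\right),
$$
where $c_1=\int e^{-z^2}dz$. The integrand is non-negative by the inequality of arithmetic and geometric means. Integrating against $dt/t$ on $(0,\infty)$ gives $c_1c_2s$, where $c_2=\int_0^\infty t^{-3/2}(1-e^{-t})dt<\infty$. Now put $x_i=f(o_i)$ and take expectations. By Tonelli's theorem and independence,
$$
S_G(\pi,f)=\frac1{c_1c_2}\int_0^\infty\!\!\int_{\mathbb R}\left(\E_\pi\big[k_{z,t}(f)^G\big]-\big(\E_\pi[k_{z,t}(f)]\big)^G\right)dz\,\frac{dt}t.
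$$
For each $(z,t)$, the integrand is a linear function of $\pi$ minus a convex one, so $S_G$ is concave. If $f$ has different distributions under $\pi$ and $\pi'$, then $\E_\pi k_{z,t}(f)\ne\E_{\pi'}k_{z,t}(f)$ on a non-empty open set of $(z,t)$, because convolution with a Gaussian is injective. On this set, the integrand is strictly concave along the segment. \qed

\subsection{Proof of Proposition~\ref{prop:shape}}

The empirical distribution of $G+1$ points is the average of its leave-one-out versions, and the standard deviation is concave in the distribution. Hence $S_G\le S_{G+1}\le S_\infty$, which gives the inclusions.

We have $\E_\pi w=0$ and $\Delta(\pi,f)=-\E_\pi[wf]$. The Cauchy--Schwarz inequality, with equality at $f=-w$, gives $d_\infty=\chi$. (This is the Hammersley--Chapman--Robbins bound.) Thus $d_G\ge\chi$. A group with $j$ copies of $o$ has $\std(\one_{\{o\}})=\sqrt{j(G-j)}/G\le j\sqrt n/G$. Therefore $S_G(\pi,\pm\one_{\{o\}})\le\sqrt n\,\pi(o)$, which gives $d_G\ge|w(o)|/\sqrt n$.

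For the upper bound, let $e_i$ be $f(o_i)$ minus the group mean, and let $Q=(\sum_ie_i^2)^{1/2}$, so that $\E Q=\sqrt G\,S_G(\pi,f)$. Let $Q_i$ be the corresponding quantity for the group with $o_i$ removed, centred at its own mean. Then $Q^2-Q_i^2=(G/n)e_i^2$, and so
\begin{equation}
Q_i\le Q,\qquad\sum_i(Q-Q_i)\le\frac GnQ.
\label{equ:loo}
\end{equation}
Write $w_i=w(o_i)$. Since $Q_i$ is independent of $o_i$, splitting $Q=Q_i+(Q-Q_i)$ gives
$$
\E\Big[Q\sum_iw_i^2\Big]\le G\left(\chi^2+\frac{\|w\|_\infty^2}n\right)\E Q.
$$
Finally, $\E\sum_ie_iw_i=n\E_\pi[wf]$. Two applications of the Cauchy--Schwarz inequality give
$$
n|\Delta(\pi,f)|\le\E\Big[Q\Big(\sum_iw_i^2\Big)^{1/2}\Big]\le\Big(\E Q\cdot\E\Big[Q\sum_iw_i^2\Big]\Big)^{1/2}\le G\,S_G(\pi,f)\sqrt{\chi^2+\|w\|_\infty^2/n}.
$$
This is the upper bound. \qed

\section{The alignment objective}

For a policy $\pi$ with full support, a reward $r$ and finite $G$, define
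$$
V(x)=G\,\E[\std(x,r(o_2),\ldots,r(o_G))],\qquad x\in\mathbb R.
$$
Let $\varphi(x)$ be the expected advantage of the first entry of this group. The function $V$ is convex. The advantage of an entry is the corresponding partial derivative of $G\cdot\std$, except when all entries are equal, in which case it is zero and is a subgradient. Hence $\varphi(x)$ is a subgradient of $V$ at $x$. In particular, $\varphi$ is non-decreasing. Also,
$$
|\varphi|\le\sqrt n,\qquad\cP_G(o\mid\pi)=\varphi(r(o)),\qquad\frac{\partial S_G(\pi,r)}{\partial\pi(o)}=V(r(o)).
$$
For $G=\infty$, put $V(x)=(x-\E_\pi r)^2/(2\sigma)$ and $\varphi=V'$. The last two identities remain true, the second of them for derivatives along the simplex.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We refer twice to Appendix~\ref{app:positive}. That appendix uses only the inclusion and the identities proved in the next paragraph.

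\paragraph{Part (a)} For a stationary policy, the left-hand side of (\ref{equ:cs}) is $\beta\Delta(\pi,f)$. Thus $\pi\in\cC_G$. For a deterministic reward, equality holds at $f=r$, and $S_G(\pi,r)>0$. This gives (\ref{equ:radius}).

For finite $G$, the map $\pi\mapsto\pi+g_\pi/(\beta+\sqrt n)$ is continuous. It maps the simplex into itself, since $\sum_og_\pi(o)=0$ and $\cP_G\ge-\sqrt n$. Brouwer's theorem gives a stationary policy. For $G=\infty$, existence is shown in Appendix~\ref{app:positive}.

\paragraph{Part (b)} On $\cC_G$, the objective is at most $\E_{\pr}r$. Stationary policies exist and attain this value by (a). For them, $\pr/\pi=1-\varphi(r)/\beta$ is a function of the reward.

Conversely, let $\pi$ be a maximiser. Then the non-negative function $f\mapsto S_G(\pi,f)-\beta\Delta(\pi,f)$ vanishes at $r$. Let $B$ be a level set of $r$. The function is differentiable along $r+\epsilon\one_B$ at $\epsilon=0$, since a group with constant rewards keeps constant rewards. Its derivative is $\sum_{o\in B}g_\pi(o)$, which must be zero. If $\pi/\pr$ is constant on $B$, then so is $g_\pi/\pi$, and hence $g_\pi=0$ on $B$.

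\paragraph{Part (c)} For $\pi'\in\cC_G$, Equation~(\ref{equ:radius}) and Lemma~\ref{lem:concave} give
$$
\beta(\E_{\pi'}r-\E_\pi r)\le S_G(\pi',r)-S_G(\pi,r)\le\E_{\pi'}V(r)-\E_\pi V(r).
$$
Take $U(x)=x-V(x)/\beta$. This function is concave, with supergradient $1-\varphi(r(o))/\beta=\pr(o)/\pi(o)$ at $r(o)$. The supergradient at $\max r$ is positive, so $U$ is strictly increasing up to that point. For finite $G$, the strict inequality follows from Lemma~\ref{lem:concave}. For $G=\infty$, it follows because $\chi^2$ is strictly convex in $\pi$, so that a non-constant linear function has only one maximiser on $\cC_\infty$.

\paragraph{Part (d)} The closed convex hull is contained in $\cC_G$. Injective functions $u$ are dense among functions of the output. By separation, it therefore suffices to show that, for each injective $u$, some stationary policy maximises $\E_\pi u$ over $\cC_G$. For $G=2$, this is shown in Appendix~\ref{app:positive}.

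Let $3\le G\le\infty$, and let $\pi$ be a maximiser. Put $h_f=\beta\Delta(\cdot,f)-S_G(\cdot,f)$ and $H=\max_fh_f$, where $f$ ranges over the compact set of functions with sum zero and Euclidean norm one. Then $H$ is convex, $\cC_G=\{H\le0\}$, and $H(\pr)<0$. Since $\pi$ has full support and $u$ is not constant, $H(\pi)=0$.

We claim that only one $f$ attains this maximum. If both $f$ and $f'$ do, then
$$
S_G(\pi,f+f')\ge\beta\Delta(\pi,f+f')=S_G(\pi,f)+S_G(\pi,f').
$$
For $G=\infty$, equality in the triangle inequality gives $f'=f$. For finite $G$, equality must hold in every group. Choose $a,b$ with $f(a)\ne f(b)$. For each output $c$, the group $(a,b,c,\ldots,c)$ shows that $f'=\lambda f+\nu$ on $\{a,b,c\}$, with $\lambda\ge0$. The values at $a$ and $b$ determine $\lambda$ and $\nu$, so the identity holds on all outputs. The normalisation gives $f'=f$.

A maximum of functions over a compact index set, with values and gradients jointly continuous, is differentiable wherever the maximising index is unique, and its gradient is that of the maximising function \citep{danskin}. As $H(\pr)<0$, the Lagrange multiplier rule shows that $u$ is a constant plus a multiple of $\nabla h_f(\pi)=\beta f-V(f)$, where $V$ is defined with $f$ as the reward. Thus $u(o)$ is a function of $f(o)$, and $f$ must be injective. Since $h_f(\pi)=0$, part (b) shows that $\pi$ is stationary for $f$. \qed

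\subsection{Proof of Theorem~\ref{thm:factor}}
\label{app:factor}

The case $G=\infty$, and the constant $1$ for $G=2$, are treated in Appendix~\ref{app:positive}. Let $G$ be finite and $\pi'\in\cC_G$. Write $m=\E_\pi r$, $\Delta=\Delta(\pi,r)$, and $S=S_G(\pi,r)=\beta\Delta$.

\paragraph{A bound on the advantage} Let $m_1$ be the mean of $r(o_2),\ldots,r(o_G)$, and let $Q_1$ be as in (\ref{equ:loo}) with $f=r$. Then $V(x)=\E\sqrt{n(x-m_1)^2+GQ_1^2}$. Taking expectations in (\ref{equ:loo}) gives $\sqrt G\,\E Q_1\ge(G-G/n)S\ge(G-2)S$. Moreover, $V(m)\le\E_\pi V(r)=GS$. Jensen's inequality and the subgradient inequality now give, for every $x$,
\begin{equation}
\sqrt{n(x-m)^2+(G-2)^2S^2}\le V(x)\le GS+\varphi(x)(x-m).
\label{equ:V}
\end{equation}
By (\ref{equ:stat}), $\varphi(\max r)<\beta$. Put $\ell=(\max r-m)/S$. Squaring (\ref{equ:V}) at $x=\max r$ gives $(n-\beta^2)\ell^2-2G\beta\ell-4n\le0$. Hence, if $\beta^2<n$,
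\begin{equation}
\ell\le\frac{G\beta+\sqrt{(G-2)^2\beta^2+4n^2}}{n-\beta^2}\le\frac{2(1+\beta)}{1-\beta^2/n}.
\label{equ:ell}
\end{equation}

\paragraph{Small and large $\beta$} If $\beta<1$, then $\ell\le2/(1-\beta)$. As $\max r-\E_{\pr}r=(1+\beta\ell)\Delta$, this proves (\ref{equ:share}). It also proves (\ref{equ:factor}), with constant $3$, for $\beta\le1/2$.

If $\beta\ge2\sqrt n$, Proposition~\ref{prop:shape} places both $\pi$ and $\pi'$ between $2\pr/3$ and $2\pr$. Thus $\pi$ is a mixture in which $\pi'$ has weight $1/3$. Since $S_G$ is concave and non-negative, $\beta\Delta(\pi',r)\le S_G(\pi',r)\le3S$, and the constant is again $3$.

It remains to consider $1/2<\beta<2\sqrt n$. Let $y=r-m$ and $L=8\beta S$. We split $y=\min\{y,L\}+(y-L)_+$.

\paragraph{The truncated part} Let $f=\min\{y,L\}$ on the outputs where $y\cdot(\pi'-\pi)>0$, and let $f=0$ elsewhere. Then
$$
\sum_o(\pi'(o)-\pi(o))\min\{y(o),L\}\le X\stackrel{\mathrm{def}}{=}\sum_o(\pi'(o)-\pi(o))f(o),
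$$
and every term of $X$ is non-negative. Both policies belong to $\cC_G$, so
$$
\beta X=\beta\Delta(\pi',f)+\beta\Delta(\pi,-f)\le S_G(\pi',f)+S_G(\pi,f).
$$
Let $R$ be the expected root mean square of $y$ in a group drawn from $\pi$. Then $R\le S+\E_\pi|y|\le S+2S_2(\pi,r)\le3S$. A standard deviation is at most the root mean square, and $|f|\le|y|$. Thus $S_G(\pi,f)\le R$.

Next, couple each $o_i\sim\pi$ maximally with $o_i'\sim\pi'$, independently over $i$. Split the vector $(f(o_i'))_i$ according to whether $o_i'=o_i$. The triangle inequality and Jensen's inequality give
$$
S_G(\pi',f)\le R+\Big(\sum_o(\pi'(o)-\pi(o))_+f(o)^2\Big)^{1/2}\le R+\sqrt{LX},
$$
because $0\le f\le L$ wherever $\pi'>\pi$. With $S=\beta\Delta$, these bounds yield $X\le6\Delta+\sqrt{8\Delta X}$, and so $X\le18\Delta$.

\paragraph{The upper tail} If $\beta\le\sqrt n/2$, then (\ref{equ:ell}) gives $\ell\le8(1+\beta)/3\le8\beta$, and $(y-L)_+$ vanishes. We may therefore assume that $b=\beta/\sqrt n$ lies in $(1/2,2)$. Let $T(x)$, $T'(x)$ and $T_0(x)$ be the probabilities of $\{r>x\}$ under $\pi$, $\pi'$ and $\pr$. We have to bound the integral of $T'-T$ over $m+L\le x<\max r$. In this range, (\ref{equ:V}) and $G\le2n$ give
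$$
\varphi(x)\ge\kappa\sqrt n,\qquad\hbox{where }\kappa=1-\frac1{4b}>0.
$$

Consider the indicator of an event of probability $p>0$. By the equality case of (\ref{equ:cs}), its group deviation is $p\,a(p)$, where $a(p)=\E\sqrt{(n-J)/(1+J)}$ and $J$ is binomial with parameters $n$ and $p$. We have
\begin{equation}
a(p)^2\le\E\frac{n-J}{1+J}=\sum_{j=1}^n(1-p)^j\le\frac{1-e^{-np}}p\le\frac n{1+np/2}.
\label{equ:binomial}
\end{equation}
The constraint on $\pi'$ for the indicator of $\{r>x\}$, and (\ref{equ:stat}) summed over this set, give
$$
T'(x)\big(\beta-a(T'(x))\big)\le\beta T_0(x)\le T(x)\big(\beta-\varphi(x)\big).
$$
Since $\varphi(x)<\beta$, the inequality $T'(x)>T(x)$ implies $a(T'(x))\ge\varphi(x)$. Then (\ref{equ:binomial}) gives $T'(x)\le2(\varphi(x)^{-2}-n^{-1})$. In all cases, therefore,
$$
T'(x)-T(x)\le2\left(\frac1{\varphi(x)^2}-\frac1n\right)\le\frac{4(\sqrt n-\varphi(x))}{\kappa^2n^{3/2}}.
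$$
For any $z>m$, the lower bound in (\ref{equ:V}) gives
$$
\int_m^z(\sqrt n-\varphi(x))\,dx=\sqrt n(z-m)-V(z)+V(m)\le GS\le2n\beta\Delta.
$$
The tail thus contributes at most $8b\Delta/\kappa^2=128b^3\Delta/(4b-1)^2$. The coefficient of $\Delta$ decreases on $[1/2,3/4]$ and increases on $[3/4,2]$. Its values at the endpoints $1/2$ and $2$ are $16$ and $1024/49<21$. Altogether, $\Delta(\pi',r)\le(1+18+21)\Delta$. \qed

\section{Mean reward against a penalty}
\label{app:penalty}

\subsection{The two positive cases}
\label{app:positive}

\paragraph{Groups of size two} We have
$$
S_2(\pi,f)=\int\pi(f>x)\big(1-\pi(f>x)\big)dx,\qquad\Delta(\pi,f)=\int\big(\pi(f>x)-\pr(f>x)\big)dx.
$$
Hence $\pi\in\cC_2$ if and only if $\beta(\pi(B)-\pr(B))\le\pi(B)(1-\pi(B))$ for all sets $B$. Solving this quadratic inequality gives (\ref{equ:polytope}). By (\ref{equ:radius}), a stationary policy has equality on every set $\{r>x\}$. It therefore maximises each of these probabilities over $\cC_2$, and so it maximises $\E_\pi r$. These probabilities determine the policy, because $\pi/\pr$ is constant on the level sets of $r$. This proves Theorem~\ref{thm:penalty}(a).

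\paragraph{The limit of large group size} The function $\cN$ is finite and strictly concave on the policies with full support and positive gain, and it tends to $-\infty$ at the boundary of this set. It thus has a unique maximiser. With $m=\E_\pi r$ and $\Delta=\Delta(\pi,r)>0$, the maximiser is characterised by the condition that $r(o)/\Delta+\beta^2\pr(o)/\pi(o)$ does not depend on $o$. Averaging under $\pi$ identifies the constant, and the condition becomes
\begin{equation}
\frac{\pr(o)}{\pi(o)}=1-\frac{r(o)-m}{\beta^2\Delta}.
\label{equ:foc}
\end{equation}
Multiplying by $\pi(o)(r(o)-m)$ and summing gives $\sigma=\beta\Delta$, so (\ref{equ:foc}) implies (\ref{equ:stat}). Conversely, a stationary policy has $\beta\Delta=\sigma>0$ by (\ref{equ:radius}), so it satisfies (\ref{equ:foc}).

Along the flow $\dot\pi=g_\pi$, we have $\dot\Delta=\sigma-\beta\Delta$ and $\frac d{dt}\KL(\pr\,\|\,\pi)=\Delta/\sigma-\beta\chi^2$. Starting from $\pr$, the gain becomes positive immediately. With $\xi=\beta\Delta/\sigma>0$,
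$$
\frac d{dt}\cN(\pi)=\beta\,\frac{(1-\xi)^2(1+\xi)}\xi+\beta^3\left(\chi^2-\frac{\Delta^2}{\sigma^2}\right).
$$
Both terms are non-negative. The second vanishes only if $\pr/\pi-1=-\Delta(r-m)/\sigma^2$, and the first only if $\xi=1$. Together, these two conditions are (\ref{equ:stat}). The superlevel sets of $\cN$ are compact subsets of its domain, so the flow exists for all time and converges to the maximiser by Lyapunov's theorem. This proves Theorem~\ref{thm:penalty}(b).

We finish with the case $G=\infty$ of Theorem~\ref{thm:factor}. The right-hand side of (\ref{equ:foc}) is positive, so $\max r-\E_{\pr}r<(1+\beta^2)\Delta$. This implies (\ref{equ:share}). For $\pi'\in\cC_\infty$, two applications of Jensen's inequality give
$$
\log\E_{\pr}[\pi'/\pi]\ge\KL(\pr\,\|\,\pi)-\KL(\pr\,\|\,\pi')\ge-\log(1+\beta^{-2}).
$$
By (\ref{equ:foc}), $\E_{\pi'}r-m=\beta^2\Delta\,(1-\E_{\pr}[\pi'/\pi])\le\beta^2\Delta/(1+\beta^2)<\Delta$. \qed

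\subsection{Intermediate group sizes}

We prove Theorem~\ref{thm:penalty}(c), so $n\ge2$. We first construct a cycle on five outputs for any $\beta>\sqrt n$. We then use a sixth output to reach every $\beta$.

\paragraph{Four rare outputs} Let $\beta>\sqrt n$. One output has reward $0$. The other four have rewards
$$
v=(v_1,v_2,v_3,v_4)=(x_1,x_2,-y_1,-y_2),\qquad x_i,y_j>0.
$$
Let $s_i$ be the sign of $v_i$. For a small $\eta>0$, give output $i$ the reference probability $\eta(1-s_i\sqrt n/\beta)$, and give the remaining mass to the output with reward $0$.

In a group with rewards $(t,t',0,\ldots,0)$, where $t\ne0$, the advantage of the first entry is
$$
\zeta(t,t')=\frac{nt-t'}{M(t,t')},\qquad M(t,t')=\sqrt{n(t^2+t'^2)-2tt'}.
$$
Here $M>0$ because $n\ge2$, and $\zeta(v_i,0)=s_i\sqrt n$. Fix $v$. The following estimates, as $\eta\to0$, are uniform over its stationary policies. Write $p_i$ for the probability of output $i$ and $P_i$ for its expected advantage. By (\ref{equ:stat}),
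$$
p_i=\eta\,\frac{\beta-s_i\sqrt n}{\beta-P_i}.
$$
Since $P_i\le\sqrt n<\beta$, we have $p_i=O(\eta)$. Conditioning on the number of rare outputs among the other $n$ members of the group gives
$$
P_i=s_i\sqrt n+n\sum_{j=1}^4p_j\big(\zeta(v_i,v_j)-s_i\sqrt n\big)+O(\eta^2).
$$
It follows first that $p_i=\eta+O(\eta^2)$, and then that
$$
p_i=\eta+\eta^2c_i(v)+O(\eta^3),\qquad c_i(v)=\frac n{\beta-s_i\sqrt n}\sum_{j=1}^4\big(\zeta(v_i,v_j)-s_i\sqrt n\big).
$$
Consequently, if $\pi$ and $\pi'$ are stationary for two such reward vectors $v$ and $v'$,
\begin{equation}
\E_{\pi'}v-\E_\pi v=\eta^2\sum_iv_i\big(c_i(v')-c_i(v)\big)+O(\eta^3).
\label{equ:difference}
\end{equation}

\paragraph{A differential form} Consider $\alpha=\sum_iv_i\,dc_i$. Differentiation gives, for $t,t'\ne0$,
$$
t\,d\zeta(t,t')=(n^2-1)\frac{t^2t'^2}{M(t,t')^3}\,d\log\left|\frac t{t'}\right|.
$$
The right-hand side changes sign when $t$ and $t'$ are exchanged. Thus the contributions to $\alpha$ of pairs with equal signs cancel. With $a_i=\log x_i$ and $b_j=\log y_j$, the other pairs give $\alpha=\lambda\alpha_0$, where
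$$
\lambda=n(n^2-1)\left(\frac1{\beta-\sqrt n}-\frac1{\beta+\sqrt n}\right)>0,\qquad\alpha_0=\sum_{i,j=1}^2\omega_{ij}(da_i-db_j),\qquad\omega_{ij}=\frac{x_i^2y_j^2}{M(x_i,-y_j)^3}.
$$
Each $\omega_{ij}$ is homogeneous of degree one in $(x_i,y_j)$, so $(\partial_{a_i}+\partial_{b_j})\omega_{ij}=\omega_{ij}$. Hence $d\alpha_0=\sum_{i,j}\omega_{ij}\,db_j\wedge da_i$. On the three-dimensional slice $x_1=1$, this gives
$$
\alpha_0\wedge d\alpha_0=(\omega_{12}\omega_{21}-\omega_{11}\omega_{22})\,db_1\wedge db_2\wedge da_2.
$$
At $x=y=(1,2)$, the coefficient is $16(5n+4)^{-3}-16(4n+4)^{-3}$, which is not zero.

\paragraph{The cycle} By Darboux's theorem, near a point of a three-dimensional manifold at which $\alpha\wedge d\alpha\ne0$, there are smooth coordinates $(X,Y,Z)$, centred at that point, in which $\alpha=dZ+X\,dY$ \citep[Theorem~2.5.1]{geiges}. For a small $\delta>0$, consider the closed curve $v(\tau)$ with coordinates
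$$
X=\delta\cos\tau,\qquad Y=\delta\sin\tau,\qquad Z=-\frac{\delta^2}4\sin2\tau.
$$
Along this curve, $\alpha(\dot v)=\delta^2/2$. Therefore, uniformly in $\tau$,
$$
\sum_iv_i(\tau)\big(c_i(v(\tau+h))-c_i(v(\tau))\big)=h\delta^2/2+O(h^2).
$$
Take $K$ equally spaced values of $\tau$ over one period, with $K$ so large that all these sums are positive. Let $v^1,\ldots,v^K$ be the corresponding rewards. For small enough $\eta$, Equation~(\ref{equ:difference}) gives (\ref{equ:cycle}) for every choice of stationary policies.

\paragraph{Arbitrary $\beta$} Let $s(p)$ be the group deviation of the indicator of an event of probability $p$. It is concave by Lemma~\ref{lem:concave}, and it satisfies $s(p)=s(1-p)$ and $s(0)=0$. Given $\beta>0$, choose $p_0>0$ so small that
$$
p_1\stackrel{\mathrm{def}}{=}p_0+\frac{s(p_0)}\beta<1\qquad\hbox{and}\qquad\beta'\stackrel{\mathrm{def}}{=}\frac{\beta p_1}{p_0^G}>\sqrt n.
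$$
Take the five-output instance for $\beta'$, with output set $B$, reference policy $\pr'$ and rewards $v^1,\ldots,v^K$. Add an output $\star$. Define $\pr=p_1\pr'$ on $B$ and $\pr(\star)=1-p_1$. For a small $\epsilon>0$, define $r^k=\epsilon v^k$ on $B$ and $r^k(\star)=1$.

Let $\pi$ be stationary for $r^k$, and put $p=\pi(B)$. Consider a group that contains both $\star$ and a member of $B$. Its advantage vector $A$ is within $O(\epsilon)$ of the advantage vector $A^0$ for the reward $\one_{\{\star\}}$. Both vectors have squared norm $G$, so
$$
\frac1G\sum_iA_i\one_{\{\star\}}(o_i)=\std(\one_{\{\star\}})\left(1-\frac{\|A-A^0\|^2}{2G}\right)=\std(\one_{\{\star\}})+O(\epsilon^2).
$$
In every other group, both the left-hand side and $\std(\one_{\{\star\}})$ are zero. Stationarity at $\star$ therefore gives
$$
\Phi(p)\stackrel{\mathrm{def}}{=}s(p)+\beta(p-p_1)=O(\epsilon^2).
$$
The function $\Phi$ is concave, with $\Phi(p_0)=0$ and $\Phi(1)>0$. Hence $|\Phi(p)|\ge\Phi(1)|p-p_0|/(1-p_0)$ on $[0,1]$, and $p=p_0+O(\epsilon^2)$.

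Let $\tilde\pi=\pi(\cdot\mid B)$, and let $\cP'_G$ denote the expected advantage for the reward $v^k$ on $B$. In a group contained in $B$, the factor $\epsilon$ cancels from the advantages. Thus, for $o\in B$,
$$
\cP_G(o\mid\pi)=-\frac{s(p)}p+p^n\,\cP'_G(o\mid\tilde\pi)+O(\epsilon).
$$
Substituting this in (\ref{equ:stat}), and using $p=p_0+O(\epsilon^2)$, we obtain
$$
\left(1-\frac{\cP'_G(o\mid\tilde\pi)}{\beta'}\right)\tilde\pi(o)=\pr'(o)+O(\epsilon).
$$
As $\epsilon\to0$, every limit point of $\tilde\pi$ is therefore stationary for $v^k$ in the five-output instance.

Finally, for any stationary policies $\pi^k$ and $\pi^{k+1}$ of two consecutive rewards,
$$
\frac1\epsilon\left(\E_{\pi^{k+1}}r^k-\E_{\pi^k}r^k\right)=p_0\left(\E_{\tilde\pi^{k+1}}v^k-\E_{\tilde\pi^k}v^k\right)+O(\epsilon).
$$
Suppose that the left-hand side were non-positive for some $k$ along a sequence $\epsilon\to0$. Passing to a convergent subsequence of the conditional policies would contradict the strict inequality in the five-output instance. Hence (\ref{equ:cycle}) holds for all sufficiently small $\epsilon$. \qed

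\end{document}
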